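# Time consistency of law invariant risk measures under noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which law invariant risk measures satisfy the tower property with respect to one given noisy observation, when the cost depends only on a state with an atomless distribution. For coherent risk measures we answer this for every observation that is neither uninformative nor fully revealing. Besides the expectation and the essential supremum there are only the expectiles, and these occur exactly for erasure observations. For continuous convex risk measures, an informative observation with atomless posteriors forces the entropic form. This fails without continuity, and it fails for truth-or-noise observations.

*Keywords:* Time consistency, coherent risk measures, noisy observations, expectiles, entropic risk measures

## 1. Introduction

Suppose that a random cost is assessed twice, before and after a forecast or a test result arrives:

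$$\text{assessment}\rightsquigarrow\text{observation }(\eta)\rightsquigarrow\text{assessment}\rightsquigarrow\text{state }(\xi)\rightsquigarrow\text{cost }Z(\xi).\tag{1.1}$$

We assume that $\xi$ has an atomless distribution $P$ on a standard Borel space, so we may take $P$ to be uniform on $\Xi:=[0,1)$. A *cost* is a bounded Borel function $Z:\Xi\to\mathbb R$. The observation $\eta$ is an arbitrary random element. The conditional distribution $\pi$ of $\xi$ given $\eta$ is called the *posterior*, and satisfies $\mathbb E[\pi]=P$.

By a *risk measure* we always mean a law invariant functional $\rho:L_\infty(\Xi,P)\to\mathbb R$ with $\rho(0)=0$ and the following properties.

(A1) *Monotonicity:* $Z\le Z'$ implies $\rho(Z)\le\rho(Z')$.

(A2) *Convexity:* $\rho(tZ+(1-t)Z')\le t\rho(Z)+(1-t)\rho(Z')$ for $t\in[0,1]$.

(A3) *Translation equivariance:* $\rho(Z+a)=\rho(Z)+a$ for $a\in\mathbb R$.

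It is *coherent* [1] if it is also positively homogeneous. We regard $\rho$ as a function of the distribution, and so apply it to any bounded random variable. Its conditional version is $\rho(Z|\eta):=\rho(\pi\circ Z^{-1})$. We call $\rho$ *time consistent for* $\eta$ if

$$\rho\big(\rho(Z|\eta)\big)=\rho(Z)\quad\text{for every cost }Z.\tag{1.2}$$

This holds for every $\eta$ when $\rho$ is the essential supremum or an *entropic* risk measure $\mathsf{Ent}_\theta(Z):=\theta^{-1}\log\mathbb E[\exp(\theta Z)]$, $\theta\in[0,\infty)$, where $\mathsf{Ent}_0:=\mathbb E$.

For filtrations, several theorems say that there are no other examples. Kupper and Schachermayer [11] proved this for an infinite horizon. Föllmer [8] treated a single sub-sigma algebra, under continuity and sensitivity assumptions. Beiglböck, Pesenti and Sylvestre [2] recently gave a two-period theorem for relevant risk measures which needs neither convexity nor continuity. On a finite tree with equally likely scenarios, Shapiro [13] showed that a composite of law invariant coherent risk measures is law invariant only if it is the expectation or the maximum.

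All these results allow the cost to depend on the observation. The argument of [13] shows plainly how this is used: it transposes a cost matrix, turning a cost about which the first stage says nothing into one that the first stage reveals. When $\eta$ is noisy there may be no nonconstant cost of the second kind.

This changes the picture. Fix $w\in(0,1)$, and let $\eta$ equal $\xi$ with probability $w$ and an independent copy of $\xi$ otherwise. This is the *truth-or-noise* observation (cf. [12]), with posterior

$$\pi=(1-w)P+w\delta_\eta.\tag{1.3}$$

Here *every* composite $\rho_0(\rho_1(Z|\eta))$ is law invariant. It is therefore natural to ask what survives of the rigidity, that is, which pairs $(\rho,\eta)$ satisfy (1.2).

Call $\eta$ an *erasure* observation if almost surely $\pi$ is either $P$ or a Dirac measure. With $\varepsilon:=\Pr(\pi=P)$, a cost with law $\mu$ then satisfies

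$$\rho(Z|\eta)\sim\varepsilon\delta_{\rho(\mu)}+(1-\varepsilon)\mu.\tag{1.4}$$

Erasure observations with $\varepsilon\in\{0,1\}$ are called *trivial*, and for them (1.2) always holds. For $\kappa\in[1,\infty)$, the *expectile* $\mathsf e_\kappa(Z)$ is the unique root $m$ of

$$\mathbb E[\ell(Z-m)]=0,\qquad \ell(x):=\kappa x_+-x_-.\tag{1.5}$$

Expectiles are coherent [4].

We show that a coherent risk measure other than $\mathbb E$ and $\operatorname{ess\,sup}$ is time consistent for a nontrivial observation if and only if it is an expectile and the observation is an erasure (Theorem 2.1). This one statement contains both the coherent case of the Kupper–Schachermayer theorem and the characterization of expectiles by convex level sets [14, 15, 6]. We then show that a continuous risk measure which is time consistent for one informative observation with atomless posteriors is entropic (Theorem 2.2). In contrast with [2], continuity is needed. Finally, for each observation (1.3) we construct a continuous time consistent risk measure that is not entropic (Theorem 2.3).

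## 2. Main results

We use two known properties of law invariant convex risk measures on atomless spaces [9, 10].

(F1) $\rho(\mathbb E[Z|\mathcal G])\le\rho(Z)$ for every sigma algebra $\mathcal G$. In particular $\rho\ge\mathbb E$.

(F2) On the distributions supported in any fixed compact interval, $\rho$ is lower semicontinuous under weak convergence.

We call $\rho$ *continuous* if it is continuous in the sense of (F2). This is also known as the Lebesgue property.

For coherent $\rho$ and $t\in(0,1)$, let $g(t):=\rho(\mathbf 1_A)$, where $P(A)=t$, and put

$$K(t):=\frac{(1-t)g(t)}{t(1-g(t))}\in[1,\infty],\qquad \kappa:=\inf_{0<t<1}K(t).\tag{2.1}$$

For an expectile, $K$ is constant and equal to its parameter. We will compare $\rho$ with $\mathsf e_\kappa$. The inequality $\kappa>1$ below is a form of the "collapse to the mean" principle (cf. [5]).

**Lemma 2.1.** *Let $\rho$ be coherent and different from $\mathbb E$ and $\operatorname{ess\,sup}$. Then $1<\kappa<\infty$ and $\rho\ge\mathsf e_\kappa$.*

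**Proof.** Let $\rho(Z)=0$ and $t:=P(Z>0)$. Since $\mathbb E[Z]\le0$, we have $t<1$. If $t>0$, then (F1), applied to the sigma algebra generated by $\{Z>0\}$, gives

$$g(t)\frac{\mathbb E[Z_+]}{t}-(1-g(t))\frac{\mathbb E[Z_-]}{1-t}\le0.$$

Hence $K(t)<\infty$ and $\kappa\mathbb E[Z_+]\le\mathbb E[Z_-]$. The case $t>0$ occurs for some $Z$, because $\rho\ne\operatorname{ess\,sup}$, and so $\kappa<\infty$. Whether or not $t>0$, we obtain $\mathsf e_\kappa(Z)\le0$. By (A3), $\mathsf e_\kappa\le\rho$.

Put $a:=g(1/2)$. Every $Z$ with $\mathbb E[Z]=0$ and $|Z|\le1$ is a conditional expectation of a symmetric $\pm1$ variable, so $\rho(Z)\le2a-1$. As $\rho\neq\mathbb E$, it follows that $a>1/2$.

Now let $A\subset B$ with $P(A)=t\le1/2=P(B)$. Conditioning $\mathbf 1_A$ and $1-\mathbf 1_A$ on $\mathbf 1_B$ gives

$$g(t)\ge2at,\qquad 1-g(1-t)\le2(1-a)t.$$

Thus $K(t)\ge2a$ and $K(1-t)\ge1/(2-2a)\ge 2a$, whence $\kappa>1$. □

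It is known that nesting can only increase an expectile (cf. [3]). The next lemma measures the increase. Define

$$h_t(u):=(u-t)_+(1-u)+(t-u)_+u,\qquad u\in[0,1].$$

This function vanishes exactly at $0,t,1$, and $h_{1-t}(1-u)=h_t(u)$.

**Lemma 2.2.** *Let $\rho$ be as in Lemma 2.1, and let $Z$ be a cost with $\rho(\rho(Z|\eta))\le\rho(Z)$.*

*(a) If $\rho(Z)=\mathsf e_\kappa(Z)$, then almost surely either $\pi\circ Z^{-1}$ is a Dirac measure or $\mathsf e_\kappa(Z|\eta)=\mathsf e_\kappa(Z)$.*

*(b) If $Z=\mathbf 1_A$ with $P(A)=t\in(0,1)$, then*

$$\mathbb E[h_t(\pi(A))]\le\frac{\kappa^2}{\kappa-1}\,t(1-t)\,(K(t)-\kappa).\tag{2.2}$$

**Proof.** Put $m:=\mathsf e_\kappa(Z)$ and, for a distribution $\nu$,

$$\Delta(\nu):=\ell(\mathsf e_\kappa(\nu)-m)-\int\ell(x-m)\,\nu(dx).$$

We have $\ell(x-m)\le\ell(x-\mathsf e_\kappa(\nu))+\ell(\mathsf e_\kappa(\nu)-m)$, strictly if the two arguments on the right have opposite signs. Hence $\Delta(\nu)\ge0$. The inequality is strict unless $\nu$ is a Dirac measure or $\mathsf e_\kappa(\nu)=m$.

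By Lemma 2.1, $\mathsf e_\kappa(\mathsf e_\kappa(Z|\eta))\le\rho(Z)$, that is, $\mathbb E[\ell(\mathsf e_\kappa(Z|\eta)-\rho(Z))]\le0$. Since $\ell$ is $\kappa$-Lipschitz and $\mathbb E[\ell(Z-m)]=0$, it follows that

$$\mathbb E[\Delta(\pi\circ Z^{-1})]\le\kappa(\rho(Z)-m).\tag{2.3}$$

This proves (a).

The Bernoulli distribution $\nu_u$ with mean $u$ has expectile $\kappa u/(1+(\kappa-1)u)$. In case (b), substitution gives

$$\Delta(\nu_u)=\frac{\kappa(\kappa-1)h_t(u)}{(1+(\kappa-1)t)(1+(\kappa-1)u)}\ge\frac{\kappa-1}{\kappa}h_t(u)$$

and, when $K(t)<\infty$,

$$g(t)-m=\frac{t(1-t)(K(t)-\kappa)}{(1+(K(t)-1)t)(1+(\kappa-1)t)}\le t(1-t)(K(t)-\kappa).$$

Now (2.2) follows from (2.3). □

We will test the posterior on finely scattered random sets. Divide $\Xi$ into $2^n$ equal half-open intervals, called cells. Let $S_1,\dots,S_{2^n}$ be independent uniform shifts, independent of $\eta$. For $x$ in the $j$-th cell put $H_n(x):=2^nx+S_j \pmod 1$.

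**Lemma 2.3.** *Let $I\subset\Xi$ be a dyadic interval. Let $J(x)\subset[0,1)$ be an interval of length $f(x)$ which depends only on whether $x\in I$, and put $A_n:=\{x:H_n(x)\in J(x)\}$. For large $n$ we have $P(A_n)=\int f\,dP$ for all values of the shifts.*

*For each fixed probability measure $\pi=\pi^c+\sum_iw_i\delta_{x_i}$, with $\pi^c$ atomless and the $x_i$ distinct, $\pi(A_n)$ converges in distribution to*

$$\int f\,d\pi^c+\sum_iw_iB_i,\tag{2.4}$$

*where the $B_i$ are independent Bernoulli variables with means $f(x_i)$.*

**Proof.** On each cell, $H_n$ carries normalized Lebesgue measure to the uniform distribution. This gives the first assertion.

For fixed $x$ the variable $H_n(x)$ is uniform, and different cells are independent. So $\pi^c(A_n)$ has mean $\int f\,d\pi^c$, and its variance is at most the largest $\pi^c$-mass of a cell, which tends to zero. The first $k$ atoms eventually lie in different cells, and the others contribute at most $\sum_{i>k}w_i$. Let $n\to\infty$ and then $k\to\infty$. □

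**Theorem 2.1.** *Let $\rho$ be a coherent risk measure and $\eta$ a nontrivial observation. The following are equivalent.*

*(i) $\rho$ is time consistent for $\eta$.*

*(ii) $\rho(\rho(Z|\eta))\le\rho(Z)$ for every cost $Z$ taking at most three values.*

*(iii) Either $\rho=\mathbb E$, or $\rho=\operatorname{ess\,sup}$, or $\rho$ is an expectile and $\eta$ is an erasure observation.*

**Proof.** The implication (iii)⇒(i) is clear for $\mathbb E$ and $\operatorname{ess\,sup}$, and follows from (1.4) and (1.5) for expectiles. Clearly (i) implies (ii). Assume (ii), with $\rho$ different from $\mathbb E$ and $\operatorname{ess\,sup}$. We first show that $\eta$ is an erasure observation.

Choose a convergent sequence $s_k\in(0,1)$ with $K(s_k)\to\kappa$. Let $t_k:=\min\{s_k,1-s_k\}$, with limit $\tau\in[0,1/2]$. By (2.2), passing to complements if necessary,

$$\sup_{P(A)=t_k}\mathbb E[h_{t_k}(\pi(A))]=o(t_k).$$

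For a dyadic interval $I$, possibly $I=\Xi$, let $f_I:=1+(\mathbf 1_I-P(I))/2$. This function has mean one and values in $[1/2,3/2]$. For $t\le1/2$, let $U_{t,I}$ be given, conditionally on $\pi$, by (2.4) with $f=tf_I$. Apply the preceding bound to the sets of Lemma 2.3, average over the shifts, and let $n\to\infty$. We obtain

$$\mathbb E[h_{t_k}(U_{t_k,I})]=o(t_k)\quad\text{for every dyadic }I.\tag{2.5}$$

*Case 1: $\tau=0$.* Let $w$ be the largest mass of an atom of $\pi$, with $w=0$ if there is none. Take $I=\Xi$. The Bernoulli variable of this atom equals one with probability $t$. On that event $U_{t,\Xi}\ge w$, and $1-U_{t,\Xi}$ has conditional mean $(1-t)(1-w)$. Hence

$$\mathbb E[h_t(U_{t,\Xi})]\ge t(1-t)\,\mathbb E[(w-t)_+(1-w)].$$

By (2.5), $\mathbb E[w(1-w)]=0$. So $\pi$ is almost surely Dirac or atomless.

If $\pi$ is atomless, then $U_{t,I}=t\int f_I\,d\pi\le3/4$, and therefore $h_t(U_{t,I})\ge t(\pi(I)-P(I))_+/8$. By (2.5), almost surely on this event $\pi(I)\le P(I)$ for all dyadic $I$, which forces $\pi=P$. Thus $\eta$ is an erasure observation.

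*Case 2: $\tau>0$.* Passing to the limit in (2.5) shows that $U_{\tau,I}\in\{0,\tau,1\}$ almost surely, for every dyadic $I$. If $\pi$ is atomless, then $0<U_{\tau,I}<1$. So $U_{\tau,I}=\tau$ for all $I$, and $\pi=P$.

Suppose that $\pi$ has an atom of mass $w\in(0,1)$. Conditionally on $\pi$, write $U_{\tau,\Xi}=wB+R$, where $B$ is the Bernoulli variable of that atom and $R$ is independent of $B$. Both $R$ and $R+w$ lie in $\{0,\tau,1\}$, so $R\in\{0,\tau\}$. Both values occur, since $R$ has mean $(1-w)\tau$. Hence $w=\tau$ and $\tau+w=1$. This applies to every atom, and there is a second atom because $R$ is not constant.

So if $\eta$ is not an erasure observation, then $\tau=1/2$ and with positive probability $\pi$ consists of two atoms of mass $1/2$. By countability, there are then arbitrarily short disjoint dyadic intervals $I,I'$ with

$$\Pr\big(\pi(I)=\pi(I')=1/2\big)>0.\tag{2.6}$$

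We show that this is impossible.

Since $s_k\to1/2$, (F2) gives $K(1/2)=\kappa$, that is, $g(1/2)=a:=\kappa/(1+\kappa)$. Let $P(A)=1/2$. By (2.2), $\pi(A)\in\{0,1/2,1\}$ almost surely. Thus $Y:=\rho(\mathbf 1_A|\eta)$ takes the values $0,a,1$ with probabilities $q/2,\,1-q,\,q/2$, where $q:=\mathbb E|2\pi(A)-1|$.

By (2.6), $q>0$ if $A\supset I\cup I'$, and $q<1$ if $A$ contains $I$ and misses $I'$. The sets of measure $1/2$ are path connected in the metric $P(A\triangle A')$, and $q$ is continuous in this metric. So we can choose $A$ with $0<q<1$. By (ii) and Lemma 2.1,

$$a=\mathsf e_\kappa(Y)\le\rho(Y)\le\rho(\mathbf 1_A)=a.$$

Now take $I,I'$ in (2.6) so short that some cost $Z$ with the law of $Y$ equals $0$ on $I$ and $a$ on $I'$. Then $\rho(Z)=\mathsf e_\kappa(Z)=a$. With positive probability, the conditional law of $Z$ is $(\delta_0+\delta_a)/2$, whose expectile is $a^2\ne a$. This contradicts Lemma 2.2(a).

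*Identification of $\rho$.* We now know that (1.4) holds, with $p:=1-\varepsilon\in(0,1)$. Fix $t$ with $K(t)<\infty$ and write $g=g(t)$. Let $V_0:=\mathbf 1_A-g$, where $P(A)=t$. Let $V_{j+1}$ be the product of $V_j$ and an independent Bernoulli variable with mean $p$.

Each $V_j$ takes at most three values. If $\rho(V_j)=0$, then $\rho(V_{j+1})\le0$ by (ii) and (1.4), while $\rho(V_{j+1})\ge\rho(pV_j)=0$ by (F1). Hence $\rho(V_j)=0$ for all $j$.

Let $Z\ne0$ satisfy $\mathsf e_{K(t)}(Z)=0$, so that $\mathbb E[Z_-]=K(t)\mathbb E[Z_+]>0$. Put $c:=\mathbb E[Z_+]/(p^jt(1-g))$. Conditionally on $Z$, let

$$V=\begin{cases}1-g&\text{with probability }Z_+/(c(1-g)),\\ -g&\text{with probability }Z_-/(cg),\\ 0&\text{otherwise.}\end{cases}$$

For large $j$ this is well defined. The two nonzero values have probabilities $p^jt$ and $p^j(1-t)$, so $V$ has the law of $V_j$. Also $\mathbb E[cV|Z]=Z$, and (F1) gives $\rho(Z)\le0$.

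Thus $\rho\le\mathsf e_{K(t)}$. Applied to indicators, this yields $K(s)\le K(t)$ for all $s$. So $K$ is finite and constant, and Lemma 2.1 gives $\rho=\mathsf e_\kappa$. □

**Remark 1.** If $\eta$ is a function of $\xi$, it cannot be a nontrivial erasure observation. Indeed, the event $\{\pi=P\}$ then has the form $\{\xi\in B\}$, and $\pi(B)=1$ on it, so its probability is zero or one. Only $\mathbb E$ and $\operatorname{ess\,sup}$ remain, as in [11] and [13, Remark 4].

For erasure observations, the theorem says that a coherent $\rho$ is an expectile or $\operatorname{ess\,sup}$ as soon as

$$\rho\big(\varepsilon\delta_{\rho(\mu)}+(1-\varepsilon)\mu\big)\le\rho(\mu)$$

for one $\varepsilon\in(0,1)$ and all $\mu$ supported on at most three points. Convexity of the level sets, assumed in [15, 6], implies this condition. The device of mixing with $\delta_0$ and then using (F1) also appears in [6, Lemma 3.1].

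**Remark 2.** The assumption that the state is atomless cannot be omitted. Let $\xi$ be a fair coin, reported incorrectly with probability $p\in(0,1/2)$. Let $\rho$ be the average of $\mathbb E$ and the Average Value-at-Risk at level $1/2$. The indicator of either outcome has risk $3/4$ and nested risk

$$\tfrac34(1-\tfrac p2)+\tfrac14\cdot\tfrac{3p}2=\tfrac34.$$

So (1.2) holds for every function of the coin.

We turn to risk measures that need not be positively homogeneous. The posterior is atomless, for example, if $\eta$ takes countably many values, or if $\eta$ is $\xi$ plus independent Gaussian noise.

**Theorem 2.2.** *Suppose that $\eta$ is not independent of $\xi$ and that $\pi$ is almost surely atomless. A continuous risk measure is time consistent for $\eta$ if and only if it equals $\mathsf{Ent}_\theta$ for some $\theta\in[0,\infty)$.*

**Proof.** Only necessity needs proof. We derive a mean value equation and then use the test function argument familiar from viscosity solutions. Choose a dyadic interval $I$, with $b:=P(I)$, such that $W:=\pi(I)-b$ has variance $\sigma^2>0$. Note that $\mathbb E[W]=0$.

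Let $\nu_0,\nu_1$ be finitely supported distributions with quantile functions $Q_0,Q_1$. Put $Z_n:=Q_1(H_n)$ on $I$ and $Z_n:=Q_0(H_n)$ off $I$. Apply Lemma 2.3 to the level sets of $Z_n$. For large $n$ the law of $Z_n$ is $b\nu_1+(1-b)\nu_0$. The finitely many weights of its conditional law converge to those of $\pi(I)\nu_1+(1-\pi(I))\nu_0$, in mean square with respect to $\pi$ and the shifts.

For each $n$, fix shifts for which the total mean square error is at most its average. Using (1.2), and continuity of $\rho$ at both stages, we get

$$\rho\big(b\nu_1+(1-b)\nu_0\big)=\rho\Big(\rho\big(\pi(I)\nu_1+(1-\pi(I))\nu_0\big)\Big).$$

Let $\mu_0$ be finitely supported and let $M$ exceed every point of its support. Put $\mu_t:=(1-t)\mu_0+t\delta_M$ and $\varphi(t):=\rho(\mu_t)$. Then $\varphi$ is continuous on $[0,1]$ and $\varphi(0)<\varphi(1)$. Taking $\nu_1=\mu_{t+r(1-b)}$ and $\nu_0=\mu_{t-rb}$ gives

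$$\varphi(t)=\rho\big(\varphi(t+rW)\big),\qquad 0<t<1,\quad |r|\le\min\{t,1-t\}.\tag{2.7}$$

Choose $s_k\downarrow0$ such that $2\rho(s_kW)/(\sigma^2s_k^2)$ has a limit $\theta\in[0,\infty]$. This choice does not involve $\mu_0$ or $M$. We claim that for every $\lambda\in\mathbb R$,

$$s_k^{-2}\rho\big(s_kW-\tfrac\lambda2s_k^2W^2\big)\to\tfrac{\sigma^2}2(\theta-\lambda).\tag{2.8}$$

For $\theta=\infty$ this holds because $\rho$ is $1$-Lipschitz in the supremum norm.

Let $\theta<\infty$. The directional derivative $\rho'(Z):=\lim_{s\downarrow0}\rho(sZ)/s$ is a coherent risk measure with $\rho'(W)=0$. The essential supremum and all expectiles with $\kappa>1$ are positive at $W$, so Lemma 2.1 gives $\rho'=\mathbb E$. Hence the convex function $F(x,y):=\rho(xW+yW^2)$ is differentiable at the origin, with gradient $(0,\sigma^2)$. Its subgradients at points tending to the origin converge to this gradient. Therefore

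$$F(s,-\lambda s^2/2)-F(s,0)=-\lambda\sigma^2s^2/2+o(s^2),$$

which proves (2.8).

For $\lambda\in\mathbb R$ define

$$\chi_\lambda(t):=\lambda^{-1}\log\big((1-t)\exp(\lambda\varphi(0))+t\exp(\lambda\varphi(1))\big),$$

with $\chi_0$ the affine limit. This function agrees with $\varphi$ at $0$ and $1$, and satisfies $\chi_\lambda'>0$ and $\chi_\lambda''=-\lambda(\chi_\lambda')^2$.

Suppose that $\varphi<\chi_\lambda$ somewhere. Then $\varphi-\chi_\lambda$ attains its minimum at an interior point $t$. With $r_k:=s_k/\chi'_\lambda(t)$ we have, uniformly in $W$,

$$\varphi(t+r_kW)-\varphi(t)\ge s_kW-\tfrac\lambda2s_k^2W^2+o(s_k^2).$$

By (2.7) and (2.8), $\theta\le\lambda$. In the same way, if $\varphi>\chi_\lambda$ somewhere, then $\theta\ge\lambda$.

Thus $\varphi\ge\chi_\lambda$ for $\lambda<\theta$, and $\varphi\le\chi_\lambda$ for $\lambda>\theta$. If $\theta=\infty$, then $\varphi(t)\ge\varphi(1)$ for all $t>0$, contrary to continuity at $0$. So $\theta<\infty$ and $\varphi=\chi_\theta$.

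By induction on the size of the support, $\rho=\mathsf{Ent}_\theta$ on finitely supported distributions. Uniform approximation extends this to all costs. □

**Remark 3.** Without continuity there are further solutions besides the essential supremum. Consider the risk measure

$$\rho(Z):=\mathbb E\big[\max\{Z,\ \operatorname{ess\,sup}Z-1\}\big].$$

Suppose that $\pi$ is almost surely equivalent to $P$, as it is for Gaussian noise. With $M:=\operatorname{ess\,sup}Z$, the variable $\rho(Z|\eta)=\mathbb E[\max\{Z,M-1\}|\eta]$ lies in $[M-1,M]$. On such variables $\rho$ is the expectation, so (1.2) holds.

The assumption on the posterior cannot be omitted either, even for observations that leave the state uncertain after every signal.

**Theorem 2.3.** *For every $w\in(0,1)$ there is a continuous risk measure $\rho$, with $\mathbb E\le\rho\le\mathsf{Ent}_1$, which is time consistent for the truth-or-noise observation (1.3) and is not entropic.*

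**Proof.** Put $\Phi\rho(Z):=\rho(\rho(Z|\eta))$. If $Z$ has law $\mu$, then the law of $\rho(Z|\eta)$ is the image of $\mu$ under $x\mapsto\rho((1-w)\mu+w\delta_x)$. So $\Phi$ maps risk measures to risk measures. It preserves the pointwise order and fixes every $\mathsf{Ent}_\theta$.

We find a fixed point whose risk aversion oscillates with the logarithm of the size of the cost. A similar log-periodic freedom is known for the smoothing transformation [7].

*Step 1: two invariant sets of scales.* Say that $Z$ has *gap* $d>0$ if its law is supported on exactly two points, at distance $d$. Let $\rho\le\mathsf{Ent}_1$, and let $Z$ have gap $d\le w(1-w)$. There are two possible conditional laws of $Z$, and their means differ by $wd$. By Hoeffding's lemma, the risk of each exceeds its mean by an amount in $[0,d^2/8]$. So $\rho(Z|\eta)$ has a gap $d'$ with $|d'-wd|\le d^2/8$. Consequently

$$|\log d'-\log(wd)|\le\frac d{4w},\qquad d-d'\ge\frac{(1-w)d}2.\tag{2.9}$$

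Put $L:=\log(1/w)$ and, for $i=0,1$,

$$D_i:=\Big\{d\in(0,w(1-w)]:\ \operatorname{dist}\big(\log d,(\mathbb Z+\tfrac i2)L\big)\le\frac L8-\frac d{2w(1-w)}\Big\}.$$

The set $D_i$ contains $w^{j+i/2}$ for all large integers $j$. By (2.9), $d\in D_i$ implies $d'\in D_i$. For $\lambda\in D_0$ and $d\in D_1$ we have $|\log(\lambda/d)|\ge L/4$, and hence

$$|\lambda-d|\ge\gamma d,\qquad\gamma:=1-w^{1/4}.\tag{2.10}$$

Let $\theta:=1-\gamma^2/9$. Let $\mathfrak R$ be the class of risk measures $\rho\le\mathsf{Ent}_1$ such that

- $\rho=\mathsf{Ent}_1$ on costs with gap in $D_0$;
- $\rho\le\mathsf{Ent}_\theta$ on costs with gap in $D_1$.

If $\rho\in\mathfrak R$ and $Z$ has its gap in $D_i$, then so do its conditional laws and so does $\rho(Z|\eta)$. Since entropic risk measures are time consistent, $\Phi(\mathfrak R)\subset\mathfrak R$.

*Step 2: $\mathfrak R$ is nonempty.* Let $\mathbb E_V$ and $\operatorname{Var}_V$ refer to the density $\exp(V)/\mathbb E[\exp(V)]$. If $0\le V\le1$, this density lies in $[1/3,3]$, so $\frac13\operatorname{Var}\le\operatorname{Var}_V\le3\operatorname{Var}$. Define

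$$\rho^\circ(Z):=\sup\big\{\mathsf{Ent}_1(V)+\mathbb E_V[Z-V]:\ V=\lambda\mathbf 1_B,\ \lambda\in D_0,\ B\subset\Xi\text{ Borel}\big\}.$$

This is a supremum of tangent planes of $\mathsf{Ent}_1$, one of which is $\mathbb E$. It is law invariant, because $\sup_{P(B)=s}\mathbb E[Z\mathbf 1_B]$ depends only on $s$ and the law of $Z$. So $\rho^\circ$ is a risk measure below $\mathsf{Ent}_1$, with equality on costs with gap in $D_0$.

Let $Z=d\mathbf 1_A$ with $d\in D_1$, and let $V$ be as in the supremum. Increments of $V$ lie in $\{0,\pm\lambda\}$, and those of $Z$ in $\{0,\pm d\}$. A variance is half the mean square increment between two independent points, so (2.10) gives $\operatorname{Var}(Z-V)\ge\gamma^2\operatorname{Var}(Z)$. By Taylor's formula, for some $V'$ on the segment from $V$ to $Z$,

$$\mathsf{Ent}_1(Z)-\mathsf{Ent}_1(V)-\mathbb E_V[Z-V]=\tfrac12\operatorname{Var}_{V'}(Z-V)\ge\tfrac{\gamma^2}6\operatorname{Var}(Z).$$

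On the other hand, for $0<s\le1$,

$$\frac{\partial}{\partial s}\mathsf{Ent}_s(Z)=s^{-2}\int_0^su\operatorname{Var}_{uZ}(Z)\,du\le\tfrac32\operatorname{Var}(Z).$$

Hence $\mathsf{Ent}_1(Z)-\mathsf{Ent}_\theta(Z)\le\gamma^2\operatorname{Var}(Z)/6$. It follows that $\rho^\circ(Z)\le\mathsf{Ent}_\theta(Z)$, and $\rho^\circ\in\mathfrak R$.

*Step 3: a fixed point.* The pointwise supremum of $\mathfrak R$ belongs to $\mathfrak R$. So the class $\mathfrak R':=\{\rho\in\mathfrak R:\Phi\rho\le\rho\}$ is nonempty. The pointwise infimum of a chain in $\mathfrak R'$ is convex and bounded below by $\mathbb E$, and so lies in $\mathfrak R$. It lies in $\mathfrak R'$ because $\Phi$ preserves order. By Zorn's lemma, $\mathfrak R'$ has a minimal element $\rho$. Since $\Phi\rho\in\mathfrak R'$ and $\Phi\rho\le\rho$, we get $\Phi\rho=\rho$.

At a nonconstant cost, $\mathsf{Ent}_s$ is strictly increasing in $s$. Thus no member of $\mathfrak R$ is entropic.

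It remains to check continuity. Let $Z_k\to Z$ boundedly and almost surely. For $0<\alpha<1$,

$$\rho(Z_k)\le(1-\alpha)\rho\Big(\frac Z{1-\alpha}\Big)+\alpha\,\mathsf{Ent}_1\Big(\frac{Z_k-Z}\alpha\Big).$$

Letting $k\to\infty$ and then $\alpha\downarrow0$ gives $\limsup_k\rho(Z_k)\le\rho(Z)$. Applied to quantile functions, this and (F2) show that $\rho$ is continuous. □

## 3. Concluding remarks

For an atomless state, we determined all pairs of a law invariant coherent risk measure and an observation that satisfy (1.2). Among nontrivial observations, noise adds exactly one family to the classical list: the expectiles under erasure. In particular, for the Average Value-at-Risk at any level in $(0,1)$, every nontrivial observation makes the nested risk of some cost with at most three values strictly larger than its static risk.

For convex risk measures our answer is partial. Theorem 2.2 settles the case of continuous risk measures and atomless posteriors, and Remark 3 and Theorem 2.3 show that neither assumption can be removed. We have not classified the discontinuous solutions, the convex solutions for posteriors with atoms, or the solutions on finite state spaces.
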